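# Parallel Riemannian Pathfollowing with Memory

Claude

*Autonomous unpublished manuscript*

### The Number of Continuous Tasks Required on Robotic Configuration Manifolds

**Abstract.** A real-time iteration follows one local solution of an optimal control problem and calls a backup solver when that solution is lost. This paper asks how many solutions must be followed in parallel so that one of them is always a plan of bounded length to a fixed goal. The measurement may follow an arbitrary path. Each task may remember that entire path, but must depend on it continuously, up to small jumps. For products of standard configuration spaces, the number of tasks is determined exactly. It is $m+1$ for $m$ rigid-body attitudes, against $3m+1$ without memory, and it is $2$ for $\mathbb{CP}^n$, against $n+1$. The lower bound holds for every cost, dynamics and algorithm. With fewer tasks, failure occurs on a measurement path whose length is at most linear in the permitted plan length. For velocity-controlled models with suitably designed costs, the bound is attained by one Newton step per task and sample, with an error quadratic in the measurement increment. On the interior of a compact manifold, one task suffices if and only if the manifold is contractible.

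## 1 Introduction

A predictive controller produces a plan at every sample: a predicted motion on the configuration manifold $M$, from the measured configuration toward a goal. A real-time iteration (RTI) [2] obtains this plan by correcting the previous one. It therefore follows one local solution of a parametric optimal control problem (OCP).

Kungurtsev [1] constructs such a method on manifolds and proves a tracking estimate under degenerate constraints. Two hypotheses carry the global part of that analysis [1, Sections 4 and 6]. The local solution is assumed to continue along the measurement path, and an offline solver is assumed to deliver a replacement in time when it does not. The method also runs tasks in parallel, although they represent different multipliers of one primal solution. We ask whether tasks that follow different primal solutions can replace both hypotheses, and how many are needed.

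If each task were a continuous function of the present measurement, the answer would be classical. It is $\operatorname{cat}M+1$, where $\operatorname{cat}$ is the Lusternik–Schnirelmann category. A warm-started method, however, has memory. Its plan depends on earlier measurements through stored trajectories, multipliers, proximal centers and Hessian approximations. The space of measurement histories is contractible, so the usual cohomological lower bound does not apply. Memory can in fact lower the count by an arbitrarily large amount.

The results concern plans of bounded length in a compact operating domain, and arbitrary measurement paths.

1. **Lower bound.** Suppose that $M$ has a spherical system of rank $m$ (Definition 2.2) and that the operating domain is large enough. For every rule assigning valid plans to histories, $m+1$ well-separated plans accumulate at some history. The length of that history is at most linear in the plan length (Theorem 5.3). Hence $m$ continuous tasks cannot suffice.
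2. **Construction.** Suppose that $M$ is the base of a bundle $Z$ with compact fibers. For a velocity-controlled model and designed costs, $\operatorname{cat}Z+1$ tasks track valid plans indefinitely without a backup (Theorem 4.1).
3. **Exact counts.** The two bounds agree on all products of Euclidean spaces, spheres, $SO(3)$, $SU(n)$, complex projective spaces and the collision-free spaces of Section 2.2 (Theorem 6.1).
4. **One task.** On the interior of any noncontractible compact manifold, a single continuous task eventually fails (Theorem 5.4).

Related work includes the obstructions to continuous stabilization of Bhat and Bernstein [3] and, for predictive control, of Kalabić et al. [4]. Farber [5] bounds the instabilities of motion planners without memory. The distributional and analog categories [6, 7] allow unordered families of plans, again without memory. They already give two plans for a single attitude. Gottlieb [8] and Baker and Wampler [9] study obstructions to continuous inverse kinematics and tracking. These are the closest precedents for the one-task statements. To our knowledge, these works do not bound the number of tasks when the whole history is available.

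Parallel optimizers attached to different guidance paths are used in [10, 11], and quaternion path lifting in [12]. Our construction combines these ideas. In the lower bound, the case of circles is essentially Lebesgue's covering theorem. The special role of odd spheres is familiar from rational homotopy theory [13]. The new step is the form (8), which converts the finite dimension of a plan into a boundary condition on a family of histories.

## 2 Background

### 2.1 Category, lifts and spherical systems

The category $\operatorname{cat}X$ is the least $c$ such that $X$ has a cover by $c+1$ open sets, each contractible within $X$. We use three standard facts for connected manifolds [14].

- The product inequality $\operatorname{cat}(X\times Y)\le\operatorname{cat}X+\operatorname{cat}Y$ holds.
- The cup length is a lower bound for the category.
- If $X$ has the homotopy type of an $(s-1)$-connected complex of dimension at most $ws$, with $s\ge1$, then $\operatorname{cat}X\le w$.

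Throughout, $M\subset\mathbb R^\nu$ is a connected embedded smooth manifold without boundary, with the induced metric. The initial configuration $q_\circ$ and the goal $q_*$ are fixed points of $M$.

**Definition 2.1 (Lift).** A *lift* of $M$ is a proper surjective smooth submersion $\pi:Z\to M$ from a connected manifold.

The fiber of a lift will serve as the controller's memory.

**Definition 2.2 (Spherical system).** Let $N=S^{n_1}\times\dots\times S^{n_m}$, with every $n_i$ odd. Let $\omega_i$ be a volume form of total mass one on the $i$th factor. For a smooth map $f:N\to M$, the homotopy fiber is
$$
F=\{(x,p):x\in N,\ p\text{ is a continuous path in }M\text{ from }f(x)\text{ to }q_*\}.
$$
The map $f$ is a *spherical system of rank $m$* if

1. every class $[\omega_i]$ pulls back to zero in $H^*(F;\mathbb R)$;
2. $[\omega_i]\in f^*H^1(M;\mathbb R)$ whenever $n_i=1$.

The choice of $q_*$ is immaterial because $M$ is connected. The map $(x,p)\mapsto f(x)$ is null-homotopic, so the first condition holds for every class in the image of $f^*$.

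### 2.2 Kinematic configuration spaces

Write $C_p(X)$ for the space of $p$ distinct labeled points in $X$. In the last two rows of Table 1, $d\ge2$, and $K$ is a nonempty finite union of disjoint closed balls.

| Factor | Typical use | Weight | Lift $Z$ | Category |
|---|---|---|---|---|
| $\mathbb R^d$ | position | $0$ | itself | $0$ |
| $S^n$, $n\ge1$ | unlimited joint, direction | $1$ | itself | $1$ |
| $SO(3)$ | attitude | $1$ | $S^3$ | $3$ |
| $\mathbb{CP}^n$, $n\ge1$ | planar formation shape, quantum state | $1$ | $S^{2n+1}$ | $n$ |
| $SU(n)$ | quantum gate | $n-1$ | itself | $n-1$ |
| $C_p(\mathbb R^d)$ | mutual avoidance | $p-1$ | itself | $p-1$ |
| $C_p(\mathbb R^d\setminus K)$ | avoidance with obstacles | $p$ | itself | $p$ |

*Table 1. Basic factors. The spaces $T^n$, $SE(2)$, $SE(3)$, $U(n)$ and $Sp(2n,\mathbb R)$ are diffeomorphic to products of these.*

**Proposition 2.3.** *A product of factors from Table 1, of total weight $m$, has a spherical system of rank $m$ and a lift with $\operatorname{cat}Z\le m$.*

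*Proof.* Products of spherical systems are spherical systems, since the homotopy fiber of a product is the product of the homotopy fibers. Products of lifts are lifts. By the product inequality, it suffices to treat each factor. The Euclidean factor is trivial.

For an odd sphere, let $f$ be the identity. For $SO(3)$ and $\mathbb{CP}^n$, let $f$ be the listed lift. Then $F$ is homotopy equivalent to two points or to a circle, respectively, so it has no cohomology in the required degree. This includes $S^2=\mathbb{CP}^1$.

For $S^{2a}$ with $a\ge2$, the rational homotopy groups are one-dimensional in degrees $2a$ and $4a-1$, and zero otherwise [15]. Choose $f:S^{4a-1}\to S^{2a}$ of infinite order. Its homotopy fiber is simply connected and has rational homotopy only in degree $2a-1$. It therefore has the real cohomology of $S^{2a-1}$. In all these cases $Z$ is a sphere and has category one.

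There is a map from $S^3\times S^5\times\dots\times S^{2n-1}$ to $SU(n)$ that induces an isomorphism in real cohomology [16]. Moreover, $\operatorname{cat}SU(n)=n-1$ [17].

For the last two rows, use a diffeomorphism to replace the balls by points, and let $w$ be the listed weight. Place the robots on small concentric spheres of distinct radii, centered at one obstacle or at the first robot. This embeds $(S^{d-1})^w$. The directions from the center give a retraction onto it. A spherical system of a retract is one of the whole space, because the retraction maps one homotopy fiber into the other over $N$ and pulls back the degree-one classes.

Finally, the Fadell–Neuwirth fibrations [18] present these two spaces as iterated bundles with $w$ noncontractible fibers. Each fiber is homotopy equivalent to a wedge of $(d-1)$-spheres. The total space is thus $(d-2)$-connected, of homotopy dimension at most $w(d-1)$, and of category at most $w$. ∎

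## 3 Parametric Problem with Measurement Histories

**Histories.** For a compact set $Q_0\subset M$ containing $q_\circ$, define
$$
\mathcal H_T(Q_0)=\{\gamma:[0,1]\to Q_0:\ \gamma(0)=q_\circ,\ \gamma\text{ is }T\text{-Lipschitz}\}.
$$
This space is compact in the supremum norm. The present measurement is $\gamma(1)$. Time is normalized, so $T$ bounds the distance traveled, and the physical motion may be arbitrarily slow. A sampled controller reads finitely many values of $\gamma$.

**Plans.** Fix an open tubular neighborhood $O$ of $M$ and a smooth retraction $\Pi:O\to M$. A tolerance $r>0$ is *admissible* for a compact set $Q\subset M$ if the closed $4r$-neighborhood of $Q$ lies in $O$.

A *plan* is a continuous map $p:[0,1]\to\mathbb R^\nu$. Plans are compared in the supremum norm. A plan is *$(Q,L,r)$-valid at $x$* if it is $L$-Lipschitz and
$$
|p(0)-x|\le r,\qquad |p(1)-q_*|\le r,\qquad \operatorname{dist}(p(s),Q)\le r\quad(0\le s\le1).
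\tag{1}
$$
For an OCP, $p$ is the interpolated configuration trajectory, and $L$ is the speed limit times the horizon duration. The tolerance allows shooting defects and a small terminal region. Condition (1) makes no reference to the dynamics or the cost.

**Tasks.** A *task* is a map from histories to plans. It is *$\varepsilon$-continuous* if every history has a neighborhood whose image has diameter at most $\varepsilon$. This allows small jumps, such as those caused by rounding or by a change of working set.

**Definition 3.1 (Task number).** The number $\mathfrak t(M)$ is the least $k$ with the following property. For every compact $Q_0\ni q_\circ$ there are a compact $Q\subset M$ and a finite $L$ such that, for every $T$, there exist $k$ continuous tasks on $\mathcal H_T(Q_0)$ with at least one $(Q,L,0)$-valid plan at $\gamma(1)$ for each history $\gamma$.

In words, the horizon is fixed first, and the tasks must then cope with measurement paths of any length.

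## 4 Parallel Pathfollowing with a Lifted Measurement

### 4.1 Memory and guidance paths

Fix a compact $Q_0\ni q_\circ$ and a lift $\pi:Z\to M$ with $\operatorname{cat}Z\le k-1$. Embed $Z$ in a Euclidean space, and let $Z_0=\pi^{-1}(Q_0)$, which is compact.

The fibers of $\pi$ form a smooth family of compact submanifolds. Their tubular neighborhoods therefore have a uniform radius near $Z_0$. For $z\in Z_0$ and $x$ sufficiently close to $\pi(z)$, the fiber over $x$ has a unique point $\Lambda(z,x)$ nearest to $z$. The map $\Lambda$ is smooth, and for some constant $c_Z$,
$$
|\Lambda(z,x)-z|\le c_Z|x-\pi(z)|.
\tag{2}
$$

Cover $Z$ by open sets $V_1,\dots,V_k$ that are contractible within $Z$. Choose smooth homotopies $G_i:V_i\times[0,1]\to M$ from $\pi$ to the constant $q_*$. Choose smooth cutoffs $\kappa_i:Z\to[0,1]$, compactly supported in $V_i$, such that the sets $\{\kappa_i=1\}$ cover $Z_0$. The *guidance paths* are
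$$
g_i(z,s)=
\begin{cases}
G_i(z,\kappa_i(z)s),&z\in V_i,\\
\pi(z),&z\notin V_i.
\end{cases}
\tag{3}
$$
Each $g_i$ is smooth and starts at $\pi(z)$. For every $z\in Z_0$, at least one of them ends at $q_*$. Let $Q=\bigcup_i g_i(Z_0\times[0,1])$, and let $L-1$ bound their speeds on $Z_0\times[0,1]$.

### 4.2 Task problems and the feedback step

Consider the velocity-controlled model
$$
q_{l+1}=\operatorname{Exp}_{q_l}(\Delta v_l),\qquad |v_l|\le v_{\max},\qquad q_0=\pi(z).
$$
When consecutive nodes are close, the controls are smooth functions of the nodes. We eliminate them and take $y=(q_1,\dots,q_H)$ as the variable. For a smooth stage cost $\ell:TM\to\mathbb R$, task $i$ minimizes
$$
J_i(y;z)=\frac12\sum_{l=1}^H|q_l-g_i(z,l/H)|^2+\mu\sum_{l=0}^{H-1}\ell(q_l,v_l).
\tag{4}
$$
Let $d_\infty$ denote the largest Riemannian distance between corresponding nodes.

**Algorithm 1 (Feedback step at the measurement $x_{j+1}$).**

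1. Update the memory: $z_{j+1}=\Lambda(z_j,x_{j+1})$.
2. In parallel, apply one Riemannian Newton step for $J_i(\cdot\,;z_{j+1})$ to the stored trajectory of each task $i$.
3. Retain all $k$ trajectories, and report one whose terminal node is nearest to $q_*$.

**Theorem 4.1 (Tracking without a backup).** *Every lift satisfies $\mathfrak t(M)\le\operatorname{cat}Z+1$. In the setting above, there are also constants $h_0,C>0$ with the following property. Given $r,\Delta,v_{\max}>0$ and $\ell$, take $H$ sufficiently large and then $\mu\ge0$ sufficiently small.*

1. *Each problem (4) has a local minimizer $y_i(z)$ that is smooth near $Z_0$, has Hessian at least $\frac12I$, and uses speeds at most $v_{\max}/2$. For every $z\in Z_0$, the polygon through $\pi(z)$ and the nodes of some $y_i(z)$ is $(Q,L,r)$-valid.*
2. *Let $(x_j)$ be any sequence in $Q_0$ with $|x_{j+1}-x_j|\le h\le h_0$, and let $\pi(z_0)=x_0$. If each task starts within $h$ of $y_i(z_0)$, then the iterates of Algorithm 1 depend continuously on the measurements and satisfy*
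$$
d_\infty\bigl(y_{i,j},y_i(z_j)\bigr)\le Ch^2\qquad(j\ge1).
$$

*Proof.* For the first assertion, sample a history in $\mathcal H_T(Q_0)$ at a sufficiently large fixed number of equally spaced times. Iterating $\Lambda$ from a fixed point over $q_\circ$ gives a continuous map $\gamma\mapsto z(\gamma)$ with $\pi(z(\gamma))=\gamma(1)$. The tasks $g_i(z(\gamma),\cdot)$ satisfy Definition 3.1.

Next let $\mu=0$. Problem (4) separates over the nodes, and its minimizer consists of the guidance nodes. The function $q\mapsto\frac12|q-g|^2$ has identity Hessian at $q=g$. By compactness of $Q$, there is $\varrho>0$ such that its Newton map is smooth, with uniformly bounded second derivative, whenever $g\in Q$ and $d_M(q,g)\le2\varrho$. Decrease $\varrho$ so that this set is compact and the injectivity radius exceeds $6\varrho$ on it. In the maximum norm over nodes, these bounds do not depend on $H$. Neither does the Lipschitz constant of the guidance nodes in $z$.

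Take $H$ so large that consecutive guidance nodes are closer than $\min\{\varrho,r/2,\Delta v_{\max}/4\}$. For this $H$, the objective is smooth in $(y,z,\mu)$ on the relevant compact neighborhood. The implicit function theorem gives critical points $y_i(z)$ that converge in $C^1$ to the guidance nodes as $\mu\to0$. This proves part 1.

The Newton maps also converge in $C^2$ as $\mu\to0$. Each fixes $y_i(z)$ and has zero derivative there. Write $e_j=d_\infty(y_{i,j},y_i(z_j))$. For small $\mu$, Taylor's theorem and (2) give constants $c,c'$, independent of $H$, such that
$$
e_{j+1}\le c\,(e_j+c'h)^2\qquad\text{whenever }e_j+c'h\le\varrho.
$$
Set $C=c(1+c')^2$. Choose $h_0$ so that $\Lambda$ is defined, $Ch_0\le1$ and $(1+c')h_0\le\varrho$. Then $e_j\le h$ implies $e_{j+1}\le Ch^2\le h$, and induction proves the estimate. The iterates are compositions of smooth maps. ∎

## 5 Pathfollowing Theory with Arbitrary Memory

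The lower bound has two steps. First, a rule with few competing outputs is replaced by smooth branches. These branches are then used to construct differential forms that contradict Stokes' theorem.

### 5.1 Smooth branches of a discontinuous rule

Let $P$ map a metric space into a normed space. A point has *order at least $k+1$ at scale $\varepsilon$* if each of its neighborhoods contains $k+1$ points whose images are pairwise more than $\varepsilon$ apart.

A *$j$-valued map* on an open set is given locally by a list of $j$ continuous functions, called branches. On overlaps, the lists of germs must agree up to permutation.

**Lemma 5.1 (Clustering).** *Let $X$ be a compact metric space, $E$ a normed space, and $P:X\to E$ any map. Suppose that no point has order at least $k+1$ at scale $\varepsilon$. For every $\delta>0$, there are an open cover $U_1,\dots,U_k$ of $X$ and a $j$-valued map on each $U_j$ with the following property. Every branch value at $\xi$ is within $2\cdot3^{k-1}\varepsilon$ of some $P(\xi')$ with $\operatorname{dist}(\xi,\xi')<\delta$. If $X$ is a manifold with corners, the branches can be chosen smooth.*

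*Proof.* By the Lebesgue number lemma, we may decrease $\delta$ so that no $\delta$-ball contains $k+1$ points with images pairwise more than $\varepsilon$ apart. Take finitely many points $\xi_a$ whose $\delta$-balls cover $X$, and a subordinate partition of unity $(u_a)$. For a nonempty index set $\sigma$, put
$$
W_\sigma=\{\xi:\ u_a(\xi)>0\text{ and }u_a(\xi)>u_b(\xi)\text{ for all }a\in\sigma,\ b\notin\sigma\}.
$$
These open sets cover $X$. If two of them meet, their index sets are nested. Discard the empty ones.

Set $d_j=2\cdot3^{k-j}\varepsilon$. The points $\xi_a$, $a\in\sigma$, lie in one $\delta$-ball. A maximal $\varepsilon$-separated subset of their images therefore has at most $k$ elements. It divides $\sigma$ into at most $k$ nonempty clusters, each with image of diameter at most $d_k$.

While there are $j$ clusters and two of them are at distance at most $d_j$, merge those two. The new diameter is at most $3d_j=d_{j-1}$. The procedure ends with some number $j$ of clusters, of diameter at most $d_j$ and at mutual distances greater than $d_j$. Call $j$ the *type* of $\sigma$.

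In a set of type $j$, two indices share a cluster exactly when their images are within $d_j$. Suppose that $\sigma\subset\sigma'$ both have type $j$. Inclusion then maps distinct clusters into distinct clusters. Both sets have $j$ clusters, so this is a bijection. These bijections are compatible along chains of inclusions.

Take a partition of unity $(\rho_\sigma)$ with $\operatorname{supp}\rho_\sigma\subset W_\sigma$, smooth in the manifold case. Let $U_j$ be the set where some $\rho_\sigma$ of type $j$ is positive. At $\xi\in U_j$, the sets $\sigma$ of type $j$ with $\xi\in\operatorname{supp}\rho_\sigma$ form a chain. All other functions of type $j$ vanish near $\xi$.

Number the clusters consistently along this chain. Let $y_{\sigma,c}$ be the mean of the images in cluster $c$ of $\sigma$. Near $\xi$, define
$$
w_c=\frac{\sum_\sigma\rho_\sigma y_{\sigma,c}}{\sum_\sigma\rho_\sigma},\qquad c=1,\dots,j,
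$$
with both sums taken over the chain. A nearby point has a subchain, so these lists define a $j$-valued map. Each $w_c(\xi)$ lies in the convex hull of one cluster of the largest set in the chain. It is therefore within $d_1$ of some $P(\xi_a)$ with $\operatorname{dist}(\xi,\xi_a)<\delta$. ∎

### 5.2 Selections over a product of odd spheres

Let $N$ and $\omega_i$ be as in Definition 2.2, with $m\ge1$. Histories in $N$ start at a fixed point $o=(o_1,\dots,o_m)$.

**Theorem 5.2 (Selections with memory).** *Let $E$ be a normed space of dimension $d$, and let $B\subset N\times E$ be open. Suppose that $\omega_i=\mathrm d\beta_i$ on $B$ for every $i$. Let $b\ge0$ bound $|\beta_i|$ for every $i$ with $n_i=1$.*

*Let $P:\mathcal H_T(N)\to E$ be any map for which there are $\eta,r>0$ satisfying*
$$
|x-\gamma(1)|<\eta,\quad\|w-P(\gamma)\|<r\quad\Longrightarrow\quad(x,w)\in B.
\tag{5}
$$
*If $T\ge C_N(1+d+b)$, where $C_N$ depends only on $N$, then some history has order at least $m+1$ at scale $3^{-m}r$.*

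*Proof.* Put $D=\lceil\dim N+d+b\rceil$ and $R=2D+1$. Pullbacks along coordinate projections are suppressed below.

*Step 1: test histories.* Suppose first that $n_i\ge3$. For a unit tangent direction $\theta\in S^{n_i-1}$ at $o_i$, let $\lambda_i(\theta,\cdot)$ follow the meridian in direction $\theta$ to the antipode. It then returns along one fixed meridian. Parametrize these loops smoothly on $[0,1]$, with pauses at both ends and at the antipode. The outward part covers the sphere once, and the return has one-dimensional image. Hence $\int\lambda_i^*\omega_i=\pm1$.

Set $\Theta_i=(S^{n_i-1})^R$. Define $e_i:\Theta_i\times[0,R]\to S^{n_i}$ by running the $R$ corresponding loops in succession. If $n_i=1$, let $\Theta_i$ be a point, and let $e_i$ make $R$ positive turns with pauses at both ends.

Write $t_i$ for the time variable, and define
$$
\alpha_i=\int_0^{t_i}\iota_{\partial_t}e_i^*\omega_i\,dt.
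$$
Since $e_i$ is constant at time zero, the homotopy formula gives $\mathrm d\alpha_i=e_i^*\omega_i$. Near $t_i=0$, we have $\alpha_i=0$. Near $t_i=R$, we have $\alpha_i=\tau_i$ for a closed form $\tau_i$ on $\Theta_i$.

For a circle, $\tau_i=R$, and we set $v_i=1$. Otherwise, $\tau_i$ is a sum of $R$ forms, one on each factor $S^{n_i-1}$. Each has top degree on its factor and integral $\pm1$. Their degree $n_i-1$ is even, so they commute. Thus $v_i=\tau_i^R$ has integral $\pm R!$. In both cases,
$$
\int_{\Theta_i}v_i\ne0.
\tag{6}
$$

Let $X=\prod_i(\Theta_i\times[0,R])$ and $e=(e_1,\dots,e_m):X\to N$. A point $\xi=(\theta_i,t_i)_i$ determines the history
$$
\gamma_\xi(s)=\bigl(e_i(\theta_i,st_i)\bigr)_{i=1}^m.
$$
It depends continuously on $\xi$ and ends at $e(\xi)$. Its Lipschitz constant is at most $R$ times a constant depending on $N$. Choose $C_N$ so that all these histories lie in $\mathcal H_T(N)$.

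*Step 2: branches.* Suppose that the conclusion fails. Apply Lemma 5.1 to $\xi\mapsto P(\gamma_\xi)$, with $k=m$ and $\varepsilon=3^{-m}r$. Take $\delta$ so small that points within $\delta$ have $e$-images within $\eta$. We obtain an open cover $U_1,\dots,U_m$ and a smooth $i$-valued map on each $U_i$. Since $2\cdot3^{m-1}\varepsilon<r$, condition (5) shows that every branch $w$ gives a smooth local map $S=(e,w)$ into $B$.

*Step 3: closed forms with prescribed boundary values.* We pair the set $U_i$ with the $i$th sphere. We claim that $U_i$ carries a closed form $\Phi_i$ such that
$$
\Phi_i=0\ \text{ near }t_i=0,\qquad \Phi_i=v_i\ \text{ near }t_i=R.
\tag{7}
$$
For a branch $S$, set $c=\alpha_i-S^*\beta_i$. Both terms have differential $e_i^*\omega_i$, so $c$ is closed. Moreover,
$$
c=-S^*\beta_i\ \text{ near }t_i=0,\qquad \tau_i-c=S^*\beta_i\ \text{ near }t_i=R.
$$

If $n_i\ge3$, then $\beta_i^{D+1}=0$, because its degree exceeds $\dim B$. Define
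$$
\Phi=\sum_{a=D+1}^{R}\binom Ra\,c^a\wedge(\tau_i-c)^{R-a}.
\tag{8}
$$
This form is closed. Near $t_i=0$, every summand contains $c^{D+1}=0$. All factors have even degree, so the binomial theorem identifies $\tau_i^R-\Phi$ with the corresponding sum over $a\le D$. Every summand there contains $(\tau_i-c)^{D+1}$, which vanishes near $t_i=R$. Thus $\Phi$ satisfies (7).

If $n_i=1$, then $c$ is a locally constant function. It is at most $b$ near $t_i=0$ and at least $R-b$ near $t_i=R$. Since $R>2b$, the indicator $\Phi$ of $\{c>R/2\}$ is a closed zero-form satisfying (7).

In either case, average $\Phi$ over the $i$ branches. The average does not depend on their order. It therefore defines the required form $\Phi_i$ on all of $U_i$.

*Step 4: integration.* Choose a smooth function $\chi$ on $[0,R]$ that equals zero near $0$ and one near $R$. Choose smooth functions $\varphi_i$, compactly supported in $U_i$, such that near each point of $X$ some $\varphi_i$ is identically one. Put
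$$
\zeta_i=\chi(t_i)v_i,\qquad \psi_i=\varphi_i(\Phi_i-\zeta_i),\qquad \Xi_i=\mathrm d(\zeta_i+\psi_i),
$$
with $\psi_i$ extended by zero. By (7), the forms $\psi_i$, $\mathrm d\zeta_i$ and $\Xi_i$ vanish near the faces $t_i=0$ and $t_i=R$.

Where $\varphi_i$ is identically one, $\Xi_i=\mathrm d\Phi_i=0$. Hence $\Xi_1\wedge\dots\wedge\Xi_m$ vanishes on $X$. On the other hand,
$$
\bigwedge_i\Xi_i-\bigwedge_i\mathrm d\zeta_i
=\sum_i\pm\,\mathrm d\bigl(\Xi_1\wedge\dots\wedge\Xi_{i-1}\wedge\psi_i\wedge\mathrm d\zeta_{i+1}\wedge\dots\wedge\mathrm d\zeta_m\bigr).
$$
Each form in parentheses vanishes near the whole boundary of $X$. The theorems of Stokes and Fubini give
$$
0=\int_X\bigwedge_i\mathrm d\zeta_i=\pm\prod_i\int_{\Theta_i}v_i,
$$
which contradicts (6). ∎

### 5.3 The lower bound for plans

Plans are reduced to finite-dimensional data as follows. Let $Q$ contain $q_\circ$ and $q_*$, let $r$ be admissible, and put $J=\lceil L/r\rceil+1$. Give $E=(\mathbb R^\nu)^{J+1}$ the maximum norm over its blocks. The *nodes* of a plan $p$ are $(p(l/J))_{l=0}^J\in E$.

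For $x\in Q$ and $w\in E$, let $\Gamma(x,w)$ be the polygon with vertices $x,w_0,\dots,w_J,q_*$. Call $(x,w)$ *tame* if every $w_l$ has distance less than $2r$ from $Q$ and every edge is shorter than $3r$. The polygon then stays within $4r$ of $Q$. Hence $\Pi\circ\Gamma(x,w)$ is a path in $M$ from $x$ to $q_*$.

If $w$ consists of the nodes of a plan that is $(Q,L,r)$-valid at $x$, the triangle inequality gives
$$
x'\in Q,\quad|x'-x|<r,\quad\|w'-w\|<r\quad\Longrightarrow\quad(x',w')\text{ is tame}.
\tag{9}
$$

**Theorem 5.3 (Lower bound with arbitrary memory).** *Suppose that $M$ has a spherical system of rank $m\ge1$. There is a compact $Q_0\subset M$ with the following property. For every compact $Q$ with $Q_0\subset Q\subset M$ and every admissible $r$, there is a constant $C$ such that, whenever $T\ge C(1+L)$:*

1. *Every map assigning to each $\gamma\in\mathcal H_T(Q_0)$ a plan that is $(Q,L,r)$-valid at $\gamma(1)$ has a history of order at least $m+1$ at scale $3^{-m}r$.*
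2. *For any $k\le m$ tasks that are $3^{-m}r$-continuous, there is a history in $\mathcal H_T(Q_0)$ at which none of their plans is $(Q,L,r)$-valid.*

*In particular, $\mathfrak t(M)\ge m+1$.*

*Proof.* Let $f:N\to M$ be the spherical system, and fix a smooth path from $q_\circ$ to $f(o)$. Let $Q_0$ consist of this path, $f(N)$ and $q_*$. Define the open set
$$
B=\{(x,w)\in N\times E:(f(x),w)\text{ is tame}\}.
$$
The projection $B\to N$ factors through the homotopy fiber by $(x,w)\mapsto(x,\Pi\circ\Gamma(f(x),w))$. By de Rham's theorem, every $\omega_i$ is exact on $B$.

If $n_i=1$, write $\omega_i=f^*a_i+\mathrm du_i$, with $a_i$ a closed one-form on $M$ and $u_i$ a smooth function on $N$. Then
$$
\beta_i(x,w)=u_i(x)-\int_{\Gamma(f(x),w)}\Pi^*a_i
$$
is a primitive of $\omega_i$. The polygon has length at most $3r(J+2)$ and lies in a fixed compact subset of $O$. Thus both $\sup|\beta_i|$ and $\dim E$ are $O(1+L)$.

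A history $\gamma$ in $N$ defines a history in $Q_0$: follow the fixed path and then $f\circ\gamma$. This operation is continuous, and it turns a Lipschitz constant $T'$ into $O(1+T')$. Let $P(\gamma)$ be the nodes of the plan assigned to the resulting history. Uniform continuity of $f$ and (9) give (5). Theorem 5.2 now proves part 1, since the distance between two plans is at least the distance between their nodes.

For part 2, suppose that some task is valid at every history, and select one such task at each history. Near the history given by part 1, no task can supply two of the $m+1$ separated plans. Hence $k\ge m+1$. ∎

Part 1 concerns only the reported plan. It does not matter how the controller creates, merges or retires its tasks. The scale $3^{-m}r$ is independent of the horizon and of the sampling rate. For continuous tasks, the failing histories in part 2 form an open set, because validity is a closed condition.

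The linear dependence on $L$ is optimal. Suppose that $Q$ contains a path of length $L_0$ from $q_\circ$ to $q_*$. A single continuous task can retrace the history and then follow this path. Its plan is valid whenever $T+L_0\le L$. Thus $m$ tasks extend the guaranteed travel of this elementary strategy by at most a constant factor as $L\to\infty$.

### 5.4 A single task

The next result needs no spherical system.

**Theorem 5.4.** *Let $M$ be diffeomorphic to the interior of a compact manifold with possibly empty boundary. Suppose that $M$ is not contractible. There is a compact $Q_0\subset M$ such that, for every compact $Q$ with $Q_0\subset Q\subset M$, every admissible $r$ and every $L$, some $T$ admits no $(r/3)$-continuous task on $\mathcal H_T(Q_0)$ that is always $(Q,L,r)$-valid.*

*Consequently, among interiors of compact manifolds, $\mathfrak t(M)=1$ exactly when $M$ is contractible.*

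*Proof.* A collar gives a smooth deformation of $M$, fixing $q_\circ$, into a compact set $Q_0$ containing $q_\circ$ and $q_*$. Let $\Omega M$ be the loop space at $q_\circ$, and let $\Omega_T$ be the set of loops in $\mathcal H_T(Q_0)$. Any compact family of loops can be made piecewise geodesic and then deformed into $Q_0$. Hence every homology class of $\Omega M$ comes from some $\Omega_T$.

Suppose that such a task exists for every $T$. Apply Lemma 5.1 to its nodes, with $k=1$, $\varepsilon=r/3$ and $\delta=r$. By (9), there is a continuous $w:\mathcal H_T(Q_0)\to E$ with $(\gamma(1),w(\gamma))$ tame. Put $A(\gamma)=\Pi\circ\Gamma(\gamma(1),w(\gamma))$.

For a loop $\gamma$, set $\gamma_s(t)=\gamma(st)$. Run backward along $\gamma$ from time $1$ to time $s$, and then follow $A(\gamma_s)$. As $s$ varies, this gives a homotopy from $A|_{\Omega_T}$ to the map $\gamma\mapsto\gamma^{-1}*A(\gamma_0)$. The path $A(\gamma_0)$ is independent of $\gamma$. The latter map is therefore the restriction of a homotopy equivalence from $\Omega M$ to the space of paths from $q_\circ$ to $q_*$.

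The closure of $\{w:(q_\circ,w)\text{ is tame}\}$ is a compact subset of the open set $\{w:\Gamma(q_\circ,w)\subset O\}$. It lies in a finite polyhedron $Y$ inside that open set. Thus $A|_{\Omega_T}$ factors through $Y$, which does not depend on $T$. For every field $\mathbb F$, it follows that
$$
\dim H_*(\Omega M;\mathbb F)\le\dim H_*(Y;\mathbb F)<\infty.
$$

In degree zero, this shows that $\pi_1(M)$ is finite. Serre [15] proved that a simply connected finite-dimensional space with nonzero reduced $\mathbb F$-homology has loop-space homology in infinitely many degrees. The universal cover of $M$ is therefore acyclic over every field, and hence contractible. A nontrivial finite group cannot act freely on a finite-dimensional contractible manifold. Thus $M$ is contractible, a contradiction.

For contractible $M$, Theorem 4.1 with $Z=M$ gives one task. ∎

### 5.5 Continuation of regular solutions

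Consider $k$ nonlinear programs with $C^2$ data and parameter $x\in M$, with all other data held fixed. In each program, let the plan depend continuously on the parameter and the decision variable.

Call a stationary point *regular* if it satisfies the Mangasarian–Fromovitz qualification and the strong second-order sufficient condition for every multiplier, as in [1]. Kojima's theorem [19] states that near such a point the stationary points form the graph of a continuous function of $x$.

**Corollary 5.5.** *In the setting of Theorem 5.3, let $k\le m$ and $T\ge C(1+L)$. Start each program at a regular point over $q_\circ$. Along some history in $\mathcal H_T(Q_0)$, either one of these points has no continuation through regular points, or none of the final plans is $(Q,L,r)$-valid.*

*Proof.* Suppose that all continuations exist. They are unique, because the set of times at which two continuations agree is both open and closed. Cover one continuation by finitely many of the local graphs. For nearby histories, the same graphs patch together to give a continuous path of stationary points. The same open-and-closed argument identifies this path with the regular continuation. The final plans therefore depend continuously on the history, and Theorem 5.3 applies. ∎

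In particular, suppose that the constraints of a single OCP force its plans to be valid. Its regular solution then cannot be continued along all these histories, whatever the cost. By Theorem 5.4, the same conclusion holds on every noncontractible manifold covered there, for sufficiently long histories.

## 6 Geometric Case Studies

### 6.1 Exact task counts

**Theorem 6.1.** *If $M$ is a product of factors from Table 1 with total weight $m$, then*
$$
\mathfrak t(M)=m+1.
$$

*Proof.* Proposition 2.3 and Theorem 4.1 give the upper bound. Theorem 5.3 gives the lower bound when $m\ge1$, and the case $m=0$ is immediate. ∎

For every factor in Table 1, the category equals the mod 2 cup length, so it is additive on their products. This gives the comparison in Table 2. The goal prescribes the entire configuration, and bodies are treated as points for collision avoidance.

| System | $M$ | $\mathfrak t(M)$ | $\operatorname{cat}M+1$ |
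|---|---|---|---|
| Six unlimited revolute joints | $T^6$ | $7$ | $7$ |
| Rigid body | $SE(3)$ | $2$ | $4$ |
| Rigid body and a free-standing ball | $(\mathbb R^3\setminus K)\times SO(3)$ | $3$ | $5$ |
| $m$ attitudes | $SO(3)^m$ | $m+1$ | $3m+1$ |
| Swarm of $m$ bodies | $C_m(\mathbb R^3)\times SO(3)^m$ | $2m$ | $4m$ |
| Planar shape of $n+2$ robots | $\mathbb{CP}^n$ | $2$ | $n+1$ |

*Table 2. Continuous tasks required with and without memory.*

For attitudes, the construction is explicit. The memory update chooses, for each body, the unit quaternion nearest to its previous one. Fix $m+1$ distinct unit quaternions $a_0,\dots,a_m$, all different from the goal quaternion $1$. Task $i$ contracts every body along a straight line in the stereographic chart with pole $a_i$. Each body can lie at only one pole, so at least one task avoids its pole in every factor.

For $\mathbb{CP}^n$, the memory is one phase angle. This example shows that the usual cup-length bound is false for controllers with memory.

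### 6.2 Arms following slow orientation commands

Theorem 5.2 also applies when the parameter is an external command. The resulting obstruction holds in closed loop, without disturbances, however slowly the command moves.

Consider $m$ serial arms, each with $j$ revolute joints. Their hand orientations are
$$
\Psi_l(\theta)=e^{\theta_1\widehat a_{l1}}\cdots e^{\theta_j\widehat a_{lj}}R_l,\qquad l=1,\dots,m,
$$
where the $a_{li}$ are unit axes and the hat denotes the associated skew matrix.

**Corollary 6.2.** *Suppose that a controller assigns final joint angles to each command history in $\mathcal H_T(SO(3)^m)$, with every final orientation error at most $\pi/2$. If $T\ge C_mj$, where $C_m$ depends only on $m$, then some history has order at least $m+1$ at scale $3^{-m}/(2j)$, measured by the largest joint-angle difference.*

*Proof.* Let $f:N=(S^3)^m\to SO(3)^m$ be the quaternion covering, with $o$ over the initial command. Represent joint angles by unit vectors in $E=(\mathbb R^2)^{jm}$, with the maximum norm over blocks. Let $B$ consist of the pairs $(x,w)$ for which every block of $w$ is nonzero and every hand orientation differs from $f(x)_l$ by an angle less than $\pi$.

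On $B$, the commanded and actual orientations are homotopic along the unique shortest geodesics. Let $a$ generate $H^3(SO(3);\mathbb R)$. The groups $H^1$ and $H^2$ vanish, so multiplication pulls $a$ back to $a\otimes1+1\otimes a$. Thus $\Psi_l^*a$ is a sum of degree-three classes on circles, and is zero. Since the covering has degree two, every $\omega_l$ is exact on $B$.

Take $r=1/(2j)$. A perturbation of $w$ by less than $r$ changes each hand orientation by at most $j\arcsin r\le\pi/4$. Condition (5) therefore holds for small $\eta$, and Theorem 5.2 applies with $d=2jm$ and $b=0$. ∎

The case $m=1$ is in the spirit of [8, 9]. For several arms, neither redundant joints nor shared memory brings the order below $m+1$.

## 7 Conclusion

Warm starts give a real-time controller memory, and this memory changes the topological cost of always having a plan. For the products in Table 1, the number of continuous tasks is one more than the total weight. That many tasks can track valid plans indefinitely. Any smaller collection fails on a measurement path of length at most linear in the plan length.

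Three limitations remain. First, Theorem 5.3 allows arbitrary measurement paths. It does not exclude a single task for regulation under small disturbances, or a controller that makes discontinuous decisions. Second, Theorem 4.1 uses velocity actuators and a dominant guidance term. It asserts neither optimality for a prescribed cost nor stability of a particular switching rule. Third, the task number is not determined here for all manifolds. The groups $SO(n)$ with $n\ge5$ are natural remaining cases.
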